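# Critical subsample sizes for the estimation of clustered strata-means

Claude

*Autonomous unpublished manuscript*

**Abstract**
Consider $m$ strata with $n$ observations each. Every stratum has its own unknown distribution, with variance at most $\sigma^2$. The strata-means take a fixed number $c\ge2$ of bounded values, which are at least $\Delta$ apart and are each shared by a positive fraction of the strata. We study the smallest $n$ that allows uniformly consistent estimation of these values as $m\to\infty$. This critical size is never less than $c+1$. It equals $c+1$ if $\Delta>2\sigma\cos(\pi/c)$, and $2c-1$ if $\sigma^2>\lfloor(c-1)^2/4\rfloor\Delta^2$. Both conditions are sharp up to the case of equality. In general, the critical size exceeds $c$ by an amount of order $\min\{c,1+\sigma/\Delta\}$. Except possibly at $c-2$ values of $\sigma/\Delta$, the rate $(mn)^{-1/2}$ is attained as soon as consistency is possible. For $2\le n\le c$ and $\sigma\le\Delta/2$, the minimax error has order $\sigma m^{-1/2}+\Delta(\sigma/\Delta)^{2n-2}$.

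**Keywords** Clustering · Identifiability · Incidental parameters · Minimax lower bound · Subsample means

## 1 Introduction

The clustering of many strata by their means, with the distribution of each stratum left unspecified, was studied by Nong and Ng (2021) through pairwise $L_1$ regularized empirical likelihood. For $m$ strata of size $n$ and finitely many separated clusters, their Theorem 1 bounds the estimation error by any quantity dominating
$$\max\{(mn)^{-1/2},\ \lambda m/n\},$$
where $\lambda$ is the tuning parameter. The first term is the rate available when the cluster labels are known. Their tuning condition makes the second term larger than $n^{-1/2}$, so the bound shows no gain from adding strata.

This paper asks how far that bound can be improved, by any method, for the $c$ cluster means. We assume a common variance bound $\sigma^2$, bounded cluster means with gaps at least $\Delta$, and clusters of comparable sizes. The second term can then be removed for arbitrarily large $m$, provided that $n$ reaches a critical size. Below that size, no estimator is uniformly consistent.

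The difficulty is an incidental parameter problem in the sense of Neyman and Scott (1948), with a whole distribution as the nuisance parameter of each stratum. Methods that classify first and average afterwards need $n\to\infty$. For example, the $k$-means estimator of Bonhomme and Manresa (2015) attains the known-label rate when tails are light and $m$ grows polynomially in $n$. For fixed $n$ it converges to a pseudo-true value; see also Nishi and Okui (2026).

The closest results for fixed $n$ concern mixtures in which all strata of a cluster have the *same distribution*. There, $2c-1$ observations are necessary and sufficient for identification in the worst case; see Teicher (1963), Rabani et al. (2014) and Vandermeulen and Scott (2019). Three observations suffice if the components are linearly independent (Allman et al. 2009), and Bonhomme et al. (2016) give estimators for that case. Vandermeulen and Saitenmacher (2022) obtain the sharp bound $(2c-1)/(k-1)$ when every $k$ components are linearly independent.

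When the strata of a cluster share only their mean, the answer is different, and we prove the following.

1. Three observations no longer suffice for $c\ge3$ well-separated clusters. At least $c+1$ are needed, however small $\sigma/\Delta$ is.
2. The exact boundary for $c+1$ observations to suffice is $\Delta=2\sigma\cos(\pi/c)$. We also find the exact boundary beyond which $2c-1$ are needed. In between, the excess over $c$ grows linearly in $\sigma/\Delta$, whereas classifying even one normal stratum takes order $(\sigma/\Delta)^2$ observations.
3. For $2\le n\le c$ and $\sigma\le\Delta/2$, the error remaining as $m\to\infty$ has exact order $\Delta(\sigma/\Delta)^{2n-2}$.

Several ingredients are classical. The polynomial whose roots are the cluster means comes from the method of moments for mixtures (Blischke 1964; Lindsay 1989), and the sufficiency of $2c-1$ observations is essentially that method. Complex exponentials are used as instruments as in Bierens (1982). The lower bounds use two priors with matching moments (see Tsybakov 2009), and the main work is to construct them. Lemma 4 evaluates the functional of de Boor and Fix (1973) at the sample median. It is related to Taylor-type bias corrections (Koltchinskii and Li 2023) and to the resolution $1/n$ obtained for binomial mixtures by Tian et al. (2017).

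Section 2 states the problem and Sect. 3 describes two estimators. The theorems are in Sect. 4, followed by examples in Sect. 5 and concluding remarks in Sect. 6. Proofs are collected in the Appendix.

## 2 Cluster-mean estimation with unspecified strata distributions

### 2.1 Model and risk

Fix an integer $c\ge2$ and constants $0<\kappa<1/c$ and $K\ge2c$. For $\sigma,\Delta>0$, put $\rho=\sigma/\Delta$ and
$$\Theta=\{\theta\in[-K\Delta,K\Delta]^c:\ \theta_{s+1}-\theta_s\ge\Delta\text{ for }s<c\}.$$
The one-population model consists of the following conditions.

**(A1)** The observations $X_{ik}$, $i\le m$, $k\le n$, are independent, and $X_{ik}\sim P_i$. The distribution $P_i$ has mean $\mu_i$ and variance at most $\sigma^2$.

**(A2)** For some $\theta\in\Theta$, every $\mu_i$ belongs to $\{\theta_1,\dots,\theta_c\}$.

**(A3)** For each $s$, the number $m_s$ of strata with mean $\theta_s$ is at least $\kappa m$.

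Throughout, $m\ge m_0=4c(1/c-\kappa)^{-2}$. The minimax risk is
$$R_{m,n}=\inf_{\hat\theta}\ \sup_{\text{(A1)–(A3)}}E\|\hat\theta-\theta\|_\infty .$$
The *critical size* $n^*$ is the smallest $n$ such that, for every $K$, $R_{m,n}\to0$ as $m\to\infty$.

### 2.2 Critical ratios

For a probability measure $\pi$ on distributions, let
$$M_r(\pi)=\int P^{\otimes r}\,\pi(dP),\qquad M_0(\pi)=1 .$$
This is the law of $r$ observations from a stratum drawn from $\pi$.

Call $(\pi_1,\dots,\pi_c)$ a *$(\sigma,\Delta)$-family* if each $\pi_s$ is concentrated on distributions with mean $\theta_s$ and variance at most $\sigma^2$, for some real numbers with $\theta_{s+1}-\theta_s\ge\Delta$. The family is *$r$-dependent* if
$$\sum_{s=1}^c b_sM_r(\pi_s)=0\quad\text{for some }b\in\mathbb R^c\setminus\{0\}.\tag{1}$$
Let $\rho_r$ be the infimum of the ratios $\sigma/\Delta$ for which such a family exists. It depends only on $r$ and $c$.

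Taking marginals in (1) shows that $\rho_r$ is nondecreasing in $r$. Integrating $x_1\cdots x_k$ gives
$$\sum_s b_s\theta_s^k=0,\qquad k=0,\dots,r,\tag{2}$$
which is impossible when $r\ge c-1$. Hence
$$0=\rho_0\le\rho_1\le\dots\le\rho_{c-1}=\infty .$$

## 3 Algorithm

Rescale the data so that $\Delta=1$. Minimizers below are chosen measurably.

### 3.1 More than $c$ observations per stratum

Let $1\le r\le c-1$ and $n\ge c+r$.

Step 1: Cut each stratum into $\lfloor n/(c+r)\rfloor$ disjoint blocks of $c+r$ observations. Let $N$ be the total number of blocks. Write block $l$ as $(Z_{l1},\dots,Z_{lc},Y_l)$, with $Y_l\in\mathbb R^r$.

Step 2: For $t\in\Theta$, set $D_l(t)=\prod_{s=1}^c(Z_{ls}-t_s)$.

Step 3: Let $\hat\theta$ minimize over $\Theta$ the function
$$Q(t)=N^{-2}\sum_{l,l'}D_l(t)D_{l'}(t)\exp(-\|Y_l-Y_{l'}\|_2^2/2).$$

No stratum is classified. The product $D_l(\theta)$ has mean zero in every stratum, and the remaining $r$ observations serve to rule out other values of $t$.

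### 3.2 At most $c$ observations per stratum

Let $2\le n\le c$.

Step 1: Let $\tilde\theta$ minimize $\sum_i\min_s|X_{i1}-t_s|$ over $t\in\Theta$. Round $\tilde\theta_s$ to a nearest multiple $\hat z_s$ of $1/8$.

Step 2: Put $J_i(z)=\prod_{k=2}^n1\{|X_{ik}-z|\le1/4\}$.

Step 3: Let $\check\theta_s$ be $\sum_iJ_i(\hat z_s)X_{i1}/\sum_iJ_i(\hat z_s)$, truncated to $[-K,K]$, with $0/0=0$.

## 4 Minimax theory

The first theorem shows that the critical ratios decide whether the cluster means can be estimated.

**Theorem 1** *Consider the model (A1)–(A3).*

(i) *Let $1\le r\le c-1$ and $0<\bar\rho<\rho_r$. There is a constant $C=C(c,\kappa,K,r,\bar\rho)$ such that, for all $\rho\le\bar\rho$, $n\ge c+r$ and $m\ge m_0$,*
$$C^{-1}\sigma(mn)^{-1/2}\le R_{m,n}\le C\sigma(mn)^{-1/2}.$$
*The estimator of Sect. 3.1 attains the upper bound.*

(ii) *Let $0\le r\le c-2$, $\rho>\rho_r$ and $n\le c+r$. If $K$ is large enough in terms of $c$ and $\rho$, then $\inf_{m\ge m_0}R_{m,n}>0$.*

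Thus $c+1\le n^*\le2c-1$, and $n^*=c+r$ whenever $\rho_{r-1}<\rho<\rho_r$. The next theorem locates the critical ratios.

**Theorem 2** *Let $c\ge3$. Then*

(i) $\rho_1=1/\{2\cos(\pi/c)\}$,

(ii) $\rho_{c-2}=\lfloor(c-1)^2/4\rfloor^{1/2}$,

(iii) $(r-1)/(4e)\le\rho_r\le(r+1)/2$ *for* $1\le r\le c-2$.

For $c=2$ we always have $n^*=3$. For $c\ge3$, the two theorems give:

- $n^*=c+1$ if $\Delta>2\sigma\cos(\pi/c)$, and $n^*>c+1$ if the inequality is strictly reversed;
- $n^*=2c-1$ if $\sigma^2>\lfloor(c-1)^2/4\rfloor\Delta^2$, and $n^*<2c-1$ if the inequality is strictly reversed.

Moreover, for every $\rho>0$,
$$\min\{c-1,\ \max(1,2\rho-1)\}\ \le\ n^*-c\ \le\ \min\{c-1,\ 4e\rho+2\}.\tag{3}$$
Indeed, if $r=n^*-c\le c-2$, then Theorem 1(ii) forces $\rho\le\rho_r\le(r+1)/2$. Conversely, $r=\lfloor4e\rho\rfloor+2$ satisfies $\rho<\rho_r$.

For well-separated clusters, the risk can also be determined below the critical size.

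**Theorem 3** *In the model (A1)–(A3), suppose that $\sigma\le\Delta/2$, $n\ge2$ and $m\ge m_0$. Then, up to factors depending only on $c$, $\kappa$ and $K$,*
$$R_{m,n}\asymp\frac{\sigma}{\sqrt{mn}}+\Delta\Big(\frac\sigma\Delta\Big)^{2n-2}1\{n\le c\}.$$

In the two-population problem of Nong and Ng (2021), stratum $i$ supplies $n^{(1)}$ observations from $P_i^{(1)}$ and $n^{(2)}$ from $P_i^{(2)}$, all independent. The clustered quantities are the differences of means $a_i=\mu_i^{(2)}-\mu_i^{(1)}$.

**Theorem 4** *Suppose that the two variances in each stratum sum to at most $\sigma^2$, and that (A2) and (A3) hold for the $a_i$. Then the two-population minimax risk equals $R_{m,n}$ with $n=\min\{n^{(1)},n^{(2)}\}$.*

## 5 Examples

**Example 1** We exhibit three well-separated clusters whose means cannot be recovered from three observations per stratum. A distribution on $\{-1,0,1\}$ is specified by its mean $\mu$ and by $w=\Pr(X\ne0)$, subject to $|\mu|\le w\le1$. For $0<\epsilon\le1/10$, give Clusters 2 and 3 the parameters
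$$(\theta_2,w_2)=(\epsilon^2,\epsilon^2),\qquad(\theta_3,w_3)=(1-3\epsilon,1-\epsilon).$$
Cluster 1 has mean $\theta_1=-\{\epsilon^2\theta_2^2+(1-\epsilon^2)\theta_3^2\}^{1/2}$. It contains two equally frequent distributions, with
$$w=\epsilon^2w_2+(1-\epsilon^2)w_3\pm\epsilon\sqrt{1-\epsilon^2}\,(w_3-w_2)\in[1-3\epsilon,1].$$
Draw the clusters with probabilities proportional to $1/|\theta_1|$, $1$ and $(1-\epsilon^2)/\theta_3$. All variances are at most $6\epsilon$. As $\epsilon\to0$, the gaps tend to one and the probabilities tend to $1/3$.

The probabilities multiplied by the means are proportional to $(-1,\epsilon^2,1-\epsilon^2)$. It follows that $\mu$, $\mu w$, $\mu w^2$ and $\mu^3$ have expectation zero. These are all the monomials of degree at most three that are odd in $\mu$. Therefore, changing the sign of every observation leaves the law of the data unchanged when $n=3$.

No number of strata can tell whether the middle mean is $\epsilon^2$ or $-\epsilon^2$. This is the order $\sigma^4$ in Theorem 3.

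**Example 2** For $c=4$, Theorem 2 gives $\rho_1=1/\sqrt2$ and $\rho_2=\sqrt2$. The critical size is $5$ below the first ratio, $6$ between the two, and $7$ above the second.

## 6 Conclusion

Under (A1)–(A3), the rate $(mn)^{-1/2}$ for the cluster means needs no restriction on the growth of $m$ and no correct classification of the strata. It does need more observations per stratum than there are clusters, and the lower bounds apply to every choice of likelihood, penalty and tuning.

We have not determined $\rho_r$ exactly for $2\le r\le c-3$, nor the behaviour at $\rho=\rho_r$. The constants in (3) are universal, but those in the risk bounds depend on $c$ and $K$, and that dependence has not been optimized.

## A Proofs of main theorems

### A.1 Notation

By scaling, take $\Delta=1$, so that $\rho=\sigma$. The letter $C$ denotes constants with the dependence allowed in the theorem being proved. Write $\mu(P)$ for the first moment of $P$, and $p_t(x)=\prod_s(x-t_s)$.

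For a finite set $\mathcal X\subset\mathbb R$ with at least two points, let $\mathcal A$ be the affine space of signed measures on $\mathcal X$ with mass one. Let $W$ be the space of signed measures with mass zero and first moment zero. Fix a signed measure $u$ with mass zero and first moment one, and fix $P_0\in\mathcal A$ with $\mu(P_0)=0$. Writing $P=P_0+\mu u+v$ gives coordinates $(\mu,v)\in\mathbb R\times W$ on $\mathcal A$.

Let $\mathcal F_n$ be the space of polynomials on $\mathcal A$ of degree at most $n$, with a fixed norm $\|\cdot\|$. Let $\mathcal R_n\subset\mathcal F_n$ consist of those whose degree in $\mu$ is at most $c-1$. We use two elementary facts.

**(F1)** The products $P(x_1)\cdots P(x_n)$ span $\mathcal F_n$, because $\sum_xP(x)=1$. Thus specifying $M_n(\pi)$ amounts to specifying $\int F\,d\pi$ for all $F\in\mathcal F_n$.

**(F2)** If $F\in\mathcal R_n$ vanishes on $c$ distinct hyperplanes $\{\mu=\theta_s\}$, then $F=0$.

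The lemmas are stated and proved in Sect. A.6.

### A.2 Proof of Theorem 1

*Upper bound in (i).* Let $\mathcal H$ be the complex $L^2$ space of the standard normal law on $\mathbb R^r$. For $y\in\mathbb R^r$, let $\Phi(y)\in\mathcal H$ be the function $\xi\mapsto e^{\mathrm i\xi^Ty}$. Then $\|\Phi(y)\|_{\mathcal H}=1$, $\|\Phi(y)-\Phi(y')\|_{\mathcal H}\le\|y-y'\|_2$, and
$$Q(t)=\|\hat\Psi(t)\|_{\mathcal H}^2,\qquad\hat\Psi(t)=N^{-1}\sum_lD_l(t)\Phi(Y_l).$$
Let $\pi_s$ be the empirical measure of the distributions $P_i$ in cluster $s$. Independence within a block gives
$$\Psi(t):=E\hat\Psi(t)=\sum_s\frac{m_s}m\,p_t(\theta_s)\int\Phi\,dM_r(\pi_s).\tag{4}$$

We first show that there is $\gamma>0$ with
$$\Big\|\sum_sb_s\int\Phi\,dM_r(\pi_s)\Big\|_{\mathcal H}\ge\gamma\|b\|_\infty\tag{5}$$
for all $b$ and all $(\bar\rho,1)$-families with means in $\Theta$. The distributions with mean in $[-K,K]$ and variance at most $\bar\rho^2$ form a weakly compact set. The mean is continuous on this set by uniform integrability. Hence the tuples $(\theta,\pi_1,\dots,\pi_c,b)$ under consideration, with $\|b\|_\infty=1$, form a compact set.

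The element $\int\Phi\,dM_r(\pi_s)$ is the characteristic function of $M_r(\pi_s)$. It is continuous in $\pi_s$ at each $\xi$, and therefore in $\mathcal H$ by dominated convergence. So the left side of (5) is continuous. It never vanishes, because $\bar\rho<\rho_r$. This proves (5).

For $t\in\Theta$, put $d=\max_s\min_k|\theta_s-t_k|$. At most one coordinate of $t$ is at distance less than $1/2$ from a given point, so $\max_s|p_t(\theta_s)|\ge2^{1-c}d$. If $d<1/2$, separation and ordering give $\|t-\theta\|_\infty=d$. Otherwise $\|t-\theta\|_\infty\le2K\le4Kd$. Together with (4), (5) and (A3), this yields
$$\|t-\theta\|_\infty\le C\|\Psi(t)\|_{\mathcal H}.\tag{6}$$

For $I\subset\{1,\dots,c\}$, let $V_{l,I}=\Phi(Y_l)\prod_{s\in I}Z_{ls}$. If block $l$ comes from a stratum with mean $\mu$, then
$$E\|V_{l,I}-\mu^{|I|}\Phi(\mu,\dots,\mu)\|_{\mathcal H}^2\le2\{(\mu^2+\sigma^2)^{|I|}-\mu^{2|I|}\}+2r\mu^{2|I|}\sigma^2\le C\sigma^2.$$
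The blocks are independent, and $\hat\Psi(t)$ is a linear combination of the $2^c$ averages $N^{-1}\sum_lV_{l,I}$ with coefficients bounded by $K^c$. Consequently,
$$E\sup_{t\in\Theta}\|\hat\Psi(t)-\Psi(t)\|_{\mathcal H}\le C\sigma N^{-1/2}.$$
Since $\Psi(\theta)=0$ and $Q(\hat\theta)\le Q(\theta)$, the norm of $\Psi(\hat\theta)$ is at most twice this supremum. Now use (6) and $N\ge mn/(4c)$.

*Lower bound in (i).* Fix the labels and take normal strata with variance $\sigma^2$. Compare $\theta_s=s$ with $\theta_s=s+d$, where $d=\sigma/\{(1+\bar\rho)\sqrt{mn}\}\le1$. The Kullback–Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$. The two-point bound gives $R_{m,n}\ge d/8$.

*Proof of (ii).* It suffices to treat $n=c+r$. Since $\sigma>\rho_r$, a slight dilation provides an $r$-dependent family with gaps strictly greater than one and a variance bound strictly less than $\sigma^2$. Take $K>\max_s|\theta_s|$.

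By Lemma 3, we may assume that the family lives on a finite set $\mathcal X$ and is compactly supported in the open set
$$\mathcal O=\{P\in\mathcal A:\ P(x)>0\text{ for all }x,\ \operatorname{Var}(P)<\sigma^2\}.$$
We may also assume that the support of $\pi_s$ has nonempty interior in $\{\mu=\theta_s\}$. Put $\pi=c^{-1}\sum_s\pi_s$. By (F2), $\|F\|_{L^2(\pi)}$ is a norm on $\mathcal R_n$, so condition (9) of Lemma 1 holds for some $\gamma>0$.

Let $q$ be the polynomial of degree at most $c-1$ with $q(\theta_s)=b_s$, where $b$ is as in (1). For small $\delta>0$, the monic polynomial $p_\theta+\delta q$ has simple real roots $t_1<\dots<t_c$. They satisfy $t\ne\theta$, and $t\to\theta$ as $\delta\to0$. Since $p_t(\theta_s)=\delta b_s$, condition (10) holds.

Lemma 1 now supplies $\pi'=(1+G)\pi^t$ with $M_n(\pi')=M_n(\pi)$, and $\|G\|\to0$ as $\delta\to0$. For sufficiently small $\delta$, we have $t\in\Theta$, the support of $\pi^t$ lies in $\mathcal O$, and $|G|\le(1-c\kappa)/2$ on that support. Lemma 2 then gives $R_{m,n}\ge\|t-\theta\|_\infty/8$ for every $m\ge m_0$. □

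### A.3 Proof of Theorem 2

Write $\bar P_s=M_1(\pi_s)$. This distribution has mean $\theta_s$ and variance at most $\sigma^2$.

*Proof of (i).* Put $\alpha=\pi/c$, $\sigma_*=1/(2\cos\alpha)$ and
$$\ell_s=\sigma_*\frac{\sin((s-1)\alpha)}{\sin(s\alpha)},\qquad s=1,\dots,c-1.$$
The addition formula gives $1-\ell_s=\sigma_*\sin((s+1)\alpha)/\sin(s\alpha)$. Hence $\ell_1=0$, $\ell_{c-1}=1$, and
$$(1-\ell_{s-1})\ell_s=\sigma_*^2,\qquad2\le s\le c-1,\tag{7}$$
with both factors positive. For any means with gaps at least one, the knots $x_s=\theta_s+\ell_s$ are therefore strictly increasing.

First take $\theta_s=s$. Let $P_1$ and $P_c$ be the point masses at $x_1=1$ and $x_{c-1}=c$. For $1<s<c$, let $P_s$ be the distribution on $\{x_{s-1},x_s\}$ with mean $s$. By (7), its variance is $\sigma_*^2$. These $c$ distributions live on $c-1$ points, so they are linearly dependent. Thus $\rho_1\le\sigma_*$.

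Conversely, let $\sigma<\sigma_*$ and suppose that $\sum_sb_s\bar P_s=0$ for some $(\sigma,1)$-family. Its knots divide the line into closed intervals $I_1,\dots,I_c$. Define
$$q_1(x)=x_1-x,\qquad q_c(x)=x-x_{c-1},\qquad q_s(x)=\frac{(x-x_{s-1})(x_s-x)}{x_s-x_{s-1}}\quad(1<s<c).$$
On $I_s$, the function $q_s$ is 1-Lipschitz and vanishes at the finite endpoints. Outside $I_s$, it is at most $-\operatorname{dist}(x,I_s)$.

Let $\phi=\operatorname{sgn}(b_s)q_s$ on $I_s$. Then $\phi$ is 1-Lipschitz and vanishes at every knot. It follows that $b_s\phi\ge|b_s|q_s$ on the whole line, and so
$$0=\sum_sb_s\int\phi\,d\bar P_s\ge\sum_s|b_s|\int q_s\,d\bar P_s .$$
The integrals on the right are nonnegative for $s=1,c$. For $1<s<c$, they are at least $(\sigma_*^2-\sigma^2)/(x_s-x_{s-1})>0$ by (7). Hence $b_s=0$ for $1<s<c$. As $\bar P_1$ and $\bar P_c$ are distinct probability measures, $b=0$. Thus $\rho_1\ge\sigma_*$.

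*Upper bounds in (ii) and (iii).* For $s\le r+2$, let $P_s$ be the distribution on $\{1,r+2\}$ with mean $s$. For larger $s$, use the point mass at $s$. All variances are at most $\lfloor(r+1)^2/4\rfloor$. For $s\le r+2$, the measure $P_s^{\otimes r}$ is a polynomial of degree at most $r$ in $s$. These $r+2$ measures are therefore linearly dependent.

*Lower bound in (ii).* Suppose that (1) holds with $r=c-2$. By (2) and the Vandermonde determinant, every $b_s$ is nonzero. Put $l=\lceil c/2\rceil$, and let $\tau_1,\dots,\tau_{c-3}$ be the means other than $\theta_1,\theta_l,\theta_c$.

Multiply (1) by $\prod_{k\le c-3}(x_k-\tau_k)$ and integrate out the first $c-3$ coordinates. The result is a nontrivial linear relation among $\bar P_1,\bar P_l,\bar P_c$. Comparing masses and means shows that $\bar P_l$ is the mixture of $\bar P_1$ and $\bar P_c$ that has mean $\theta_l$. Therefore
$$\sigma^2\ge\operatorname{Var}(\bar P_l)\ge(\theta_l-\theta_1)(\theta_c-\theta_l)\ge\lfloor(c-1)^2/4\rfloor .$$

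*Lower bound in (iii).* By monotonicity, it suffices to prove $\rho_r\ge r/(4e)$ for odd $r=2j-1$. Suppose that (1) holds with $\sigma\le r/(4e)$.

Let $g$ equal $\operatorname{sgn}(b_s)$ on $(\theta_s-1/2,\theta_s+1/2)$ for each $s$, and zero elsewhere. Let $\phi=g*f$, where $f(x)=(1-\cos4x)/(4\pi x^2)$ is the Fejér probability density. The inequality $1-\cos y\ge y^2/2-y^4/24$ gives $\int_{-1/2}^{1/2}f\ge16/(9\pi)$. Hence
$$b_s\phi(\theta_s)\ge\Big(\frac{32}{9\pi}-1\Big)|b_s|\ge0.13\,|b_s|.$$

We have $|\phi|\le1$, and the Fourier transform of $\phi$ is supported in $[-4,4]$. Bernstein's inequality for such functions (Boas 1954, Chap. 11) gives $|\phi^{(k)}|\le4^k$ for all $k$. Since $(j!)^2\ge2\pi j(j/e)^{2j}$, the statistic $h$ of Lemma 4 has bias at most
$$\frac{2j(2\sigma)^{2j}}{(j!)^2}\le\frac1\pi\Big(\frac{2e\sigma}j\Big)^{2j}\le\frac1\pi\Big(1-\frac1{2j}\Big)^{2j}\le\frac1{\pi e}<0.12 .$$
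Thus $0=\sum_sb_s\int h\,dM_r(\pi_s)\ge0.01\sum_s|b_s|$, a contradiction. □

### A.4 Proof of Theorem 3

For $n>c$, apply Theorem 1(i) with $r=1$ and $\bar\rho=1/2<\rho_1$. Now let $2\le n\le c$. The normal two-point bound in Sect. A.2 holds for every $n$ and supplies the first term of the lower bound.

*The lower bound $\sigma^{2n-2}$.* Let $\mathcal X=\{y_1,\dots,y_c\}$ with $y_s=2s-c-1$, and let $U$ be uniform on $\mathcal X$. Let $\nu$ be uniform on a closed ball about zero in $W$, so small that $U+v\ge1/(2c)$ pointwise on the ball. When $c=2$, the space $W$ is trivial and $\nu$ is a point mass.

Put $\epsilon=\epsilon_0\sigma^2$, where $\epsilon_0\le1/(4c^2)$ is a small constant. Let $\pi_s$ be the law of
$$z_s(\epsilon)+\epsilon v,\qquad z_s(\epsilon)=(1-\epsilon)\delta_{y_s}+\epsilon U,\qquad v\sim\nu .$$
The means are $\theta_s=(1-\epsilon)y_s$. With $\pi=c^{-1}\sum_s\pi_s$, we claim that
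$$\|F\|_{L^2(\pi)}\ge C^{-1}\epsilon^{n-1}\|F\|,\qquad F\in\mathcal R_n.\tag{8}$$

Expand $F(z+v)=\sum_{k=0}^nF_k(z;v)$, with $F_k$ homogeneous of degree $k$ in $v\in W$. Norms on the polynomials of degree at most $n$ on $W$ are equivalent, so
$$\|F\|_{L^2(\pi)}\ge C^{-1}\epsilon^{n-1}N_\epsilon(F),\qquad N_\epsilon(F)=\sum_{s=1}^c\sum_{k=0}^{n-1}\|F_k(z_s(\epsilon);\cdot)\|_{L^2(\nu)}.$$
Also $|N_\epsilon(F)-N_0(F)|\le C\epsilon\|F\|$. Hence (8) follows for small $\epsilon_0$ once $N_0$ is shown to be a norm on $\mathcal R_n$.

Suppose that $N_0(F)=0$. For each $v$, the function $F_{n-1}(z;v)$ is affine in $z$ and vanishes at every $\delta_{y_s}$. These points affinely span $\mathcal A$, so $F_{n-1}$ vanishes identically. Comparing coefficients of $x^{n-1}$ in two expansions of $F(z+(1+x)v)$ gives
$$nF_n(z;v)=F_{n-1}(z+v;v)-F_{n-1}(z;v)=0 .$$
Thus $F$ vanishes on every hyperplane $\delta_{y_s}+W$, and $F=0$ by (F2). This proves (8).

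Let $q$ have degree at most $c-1$, with values $1,-1,0,\dots,0$ at $y_1,\dots,y_c$. Let $t$ be $1-\epsilon$ times the ordered vector of roots of $p_y+\delta q$. By continuity, for any sufficiently small constant $\eta>0$ we can choose $\delta$ so that these roots are real and
$$\|t-\theta\|_\infty=\eta\epsilon^{n-1}\le\eta\epsilon .$$
Then $\theta,t\in\Theta$ and $\sum_sp_t(\theta_s)=0$, which is condition (10) when $n=c$.

For small $\eta$, every point in the support of $\pi^t$ has the form $(1-\epsilon)\delta_{y_s}+\epsilon P$, with $P$ a probability measure on $\mathcal X$. Its variance is at most $4c^2\epsilon\le\sigma^2$. By (8) and Lemma 1, there is $G$ with
$$M_n((1+G)\pi^t)=M_n(\pi),\qquad\|G\|_{L^2(\pi^t)}\le C\eta .$$
On each cluster, $G$ is a polynomial of degree at most $n$ in the variable $v$, whose law $\nu$ does not depend on $\epsilon$. Hence $|G|\le C\eta$ on the support of $\pi^t$. Choose $\eta$ so that this is at most $(1-c\kappa)/2$. Lemma 2 gives $R_{m,n}\ge\eta\epsilon^{n-1}/8\ge C^{-1}\sigma^{2n-2}$.

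*Upper bound.* The estimator $\check\theta$ of Sect. 3.2 has error at most $2K$, so we may assume that $\sigma\le\kappa/(64c)$. Let $S=m^{-1}\sum_{i,k}|X_{ik}-\mu_i|$. Then $ES\le c\sigma$ and $\operatorname{Var}S\le c\sigma^2/m$. The event $\mathcal E=\{S\le\kappa/32\}$ therefore fails with probability at most $C\sigma^2/m$.

The definition of $\tilde\theta$ and the triangle inequality give $m^{-1}\sum_i\min_s|\mu_i-\tilde\theta_s|\le2S$. On $\mathcal E$, each $\theta_s$ is thus within $1/16$ of some coordinate of $\tilde\theta$. By separation and ordering, that coordinate is $\tilde\theta_s$. Hence $|\hat z_s-\theta_s|\le1/8$.

Fix $s$ and one of the at most three multiples $z$ of $1/8$ with $|z-\theta_s|\le1/8$. A stratum of cluster $s$ with $J_i(z)=0$ has a residual larger than $1/8$ in absolute value. So, on $\mathcal E$,
$$m^{-1}\sum_iJ_i(z)\ge\kappa-8S\ge\kappa/2 .$$

Consider $T=m^{-1}\sum_i(X_{i1}-\theta_s)J_i(z)$. Since $X_{i1}$ and $J_i(z)$ are independent, the terms from cluster $s$ have mean zero and second moment at most $\sigma^2$. For the other strata, Chebyshev's inequality gives $EJ_i(z)\le(4\sigma^2)^{n-1}$. It follows that
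$$|ET|\le C\sigma^{2n-2},\qquad\operatorname{Var}T\le C\sigma^2/m .$$
On $\mathcal E\cap\{\hat z_s=z\}$, we have $|\check\theta_s-\theta_s|\le2|T|/\kappa$. Summing over $s$ and $z$, and adding the contribution of the complement of $\mathcal E$, gives
$$E\|\check\theta-\theta\|_\infty\le C(\sigma m^{-1/2}+\sigma^{2n-2}).\qquad\square$$

### A.5 Proof of Theorem 4

The differences $X_{ik}^{(2)}-X_{ik}^{(1)}$, $k\le n$, satisfy (A1)–(A3), so the risk is at most $R_{m,n}$. For the reverse inequality, let the population with the larger sample be degenerate at zero. After a change of sign if necessary, this submodel is the one-population model with $n$ observations per stratum. □

### A.6 Technical lemmas

**Lemma 1** *For each $s$, let $\pi_s$ be a probability measure on the distributions on $\mathcal X$ with mean $\theta_s$. Put $\pi=c^{-1}\sum_s\pi_s$, and let $\pi^t$ be obtained by translating each $\pi_s$ by $(t_s-\theta_s)u$. Suppose that, for some $\gamma>0$,*
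$$\|F\|_{L^2(\pi)}\ge\gamma\|F\|\quad\text{for all }F\in\mathcal R_n.\tag{9}$$
*If $n\ge c$, suppose also that*
$$\sum_sp_t(\theta_s)M_{n-c}(\pi_s)=0.\tag{10}$$
*There is $L>0$, depending only on $\mathcal X$, $u$, $n$ and the norm, with the following property. If $d=\|t-\theta\|_\infty\le\min\{1,\gamma/(2L)\}$, then some $G\in\mathcal R_n$ satisfies*
$$M_n((1+G)\pi^t)=M_n(\pi),\qquad\|G\|_{L^2(\pi^t)}\le2Ld/\gamma,\qquad\|G\|\le4Ld/\gamma^2 .$$
*In particular, $(1+G)\pi^t$ has mass one.*

*Proof* Choose $L$ so that $|F(P+xu)-F(P)|\le L|x|\|F\|$ for all $F\in\mathcal F_n$, all $|x|\le1$ and all probability measures $P$ on $\mathcal X$. For $F\in\mathcal R_n$, the triangle inequality gives $\|F\|_{L^2(\pi^t)}\ge\gamma\|F\|/2$. Moreover,
$$\Big|\int F\,d\pi-\int F\,d\pi^t\Big|\le Ld\|F\|\le(2Ld/\gamma)\|F\|_{L^2(\pi^t)} .$$
The Riesz representation theorem on $\mathcal R_n$ provides $G$, with the stated bounds, such that
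$$\int F(1+G)\,d\pi^t=\int F\,d\pi\tag{11}$$
for all $F\in\mathcal R_n$.

If $n<c$, then $\mathcal R_n=\mathcal F_n$. Otherwise, polynomial division writes each element of $\mathcal F_n$ as an element of $\mathcal R_n$ plus $p_t(\mu)H$, with $H\in\mathcal F_{n-c}$. The latter term vanishes on the support of $\pi^t$, and its $\pi$-integral is zero by (10) and (F1). In both cases (11) holds on all of $\mathcal F_n$, and (F1) completes the proof. □

**Lemma 2** *Let $\theta,t\in\Theta$, and let $\pi,\pi'$ be probability measures on distributions with variance at most $\sigma^2$. Suppose that the mean takes exactly the values $\theta_s$ under $\pi$ and $t_s$ under $\pi'$, each with probability at least $(\kappa+1/c)/2$. If $M_n(\pi)=M_n(\pi')$, then $R_{m,n}\ge\|t-\theta\|_\infty/8$ for all $m\ge m_0$.*

*Proof* Draw $P_1,\dots,P_m$ independently from $\pi$, or from $\pi'$. The data have the same law in both experiments. By Chebyshev's inequality and the choice of $m_0$, condition (A3) fails with probability at most $1/4$ in each.

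Put $d=\|t-\theta\|_\infty$. For any estimator, one of the events $\{\|\hat\theta-\theta\|_\infty\ge d/2\}$ and $\{\|\hat\theta-t\|_\infty\ge d/2\}$ has probability at least $1/2$. In the corresponding experiment, this event and (A3) hold together with probability at least $1/4$. The maximal risk is therefore at least $d/8$. □

**Lemma 3** *Suppose that an $r$-dependent family has variances at most $\sigma_1^2<\sigma^2$. Then there is an $r$-dependent family with the same means on some finite set $\mathcal X$, in which the support of each $\pi_s$ is a compact subset of $\mathcal O$ with nonempty interior in $\{\mu=\theta_s\}$. Here $\mathcal O$ is as in Sect. A.2.*

*Proof* Take $\tau>\max_s|\theta_s|$ and define
$$S_x=\Big(\frac14-\frac x{4\tau}\Big)\delta_{-2\tau}+\frac12\delta_0+\Big(\frac14+\frac x{4\tau}\Big)\delta_{2\tau}.$$
This measure is affine in $x$. For $|x|\le\tau$ it is a probability measure with mean $x$ and variance at most $2\tau^2$. Choose $0<\eta<1$ and a mesh $\omega$, with $2\tau/\omega$ an integer, so that
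$$\sigma_2^2:=\sigma_1^2+\omega^2/4+2\eta\tau^2<\sigma^2 .$$
Choose a multiple $\Lambda\ge2\tau$ of $\omega$ with $(\tau^2+\sigma_1^2)/\Lambda^2\le\eta/4$. Set $\mathcal X=\omega\mathbb Z\cap[-\Lambda,\Lambda]$.

For $|x|\le\Lambda$, let $T_x$ be the distribution with mean $x$ on the grid points adjacent to $x$, with $T_x=\delta_x$ if $x\in\mathcal X$. For $|x|>\Lambda$, let
$$T_x=(|x|/\Lambda)\delta_{\Lambda\operatorname{sgn}x}+(1-|x|/\Lambda)\delta_0 .$$
In both cases $T_x$ has mass one, first moment $x$, and second moment at most $x^2+\omega^2/4$. It can be negative only at zero, where it is at least $-x^2/\Lambda^2$. For every $P$ in the given family,
$$TP=\int\{(1-\eta)T_x+\eta S_x\}\,P(dx)$$
is therefore a probability measure with mean $\mu(P)$, variance at most $\sigma_2^2$, and mass at least $\eta/4$ at zero.

Let $U$ be uniform on $\mathcal X$. Draw $v$, independently of $P$, uniformly from a ball in $W$ centred at $\zeta(U-\delta_0)$. Take first $\zeta>0$ and then the radius small enough. All the measures $TP+v$ then lie in one compact subset of $\mathcal O$. Replace $\pi_s$ by the law of $TP+v$ with $P\sim\pi_s$. Its support contains a ball of the hyperplane $\{\mu=\theta_s\}$.

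For fixed $v$, the map $P\mapsto TP+v$ is given by a signed kernel of at most linear growth that does not depend on $s$. Apply this kernel to each coordinate in (1) and average over $v$. This gives (1) for the new family. □

**Lemma 4** *Let $r=2j-1$, and let $\phi$ have bounded continuous derivatives of orders $0,\dots,2j$. There is a function $h$ on $\mathbb R^r$ such that, for every $P$ with variance at most $\sigma^2$,*
$$\Big|\int h\,dP^{\otimes r}-\phi(\mu(P))\Big|\le\frac{2j}{(j!)^2}\Big(\frac\sigma2\Big)^{2j}\sup|\phi^{(2j)}| .$$
*Moreover, $\int|h|\,dP^{\otimes r}$ is bounded uniformly over such $P$.*

*Proof* Let $X_1,\dots,X_r$ be a sample from $P$ with median $M$, and put $\mu=\mu(P)$. Let $e_k(t)$ be the average of $\prod_{i\in I}(X_i-t)$ over the subsets $I$ of size $k$, with $e_0=1$. Define
$$H(t)=\sum_{k=0}^r\frac{\phi^{(k)}(t)}{k!}e_k(t),\qquad h(X_1,\dots,X_r)=H(M).$$
Independence gives $EH(\mu)=\phi(\mu)$, and $E|H(\mu)|$ is uniformly bounded. Since $e_k'=-ke_{k-1}$, the derivative of $H$ telescopes, and
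$$H(M)-H(\mu)=\frac1{r!}\int_\mu^M\phi^{(2j)}(t)\prod_{i=1}^r(X_i-t)\,dt.\tag{12}$$

For $t>\mu$, put $A=E(X_1-t)_+$ and $B=E(t-X_1)_+$. Then $A\le B$ and
$$4AB=(E|X_1-t|)^2-(t-\mu)^2\le\sigma^2 .$$
The median exceeds $t$ exactly when at least $j$ observations do. Therefore
$$E\Big[1\{M>t\}\prod_i(X_i-t)\Big]=\sum_{k=j}^r\binom rkA^k(-B)^{r-k}.$$
The terms alternate in sign and decrease in absolute value. The absolute value of the sum is thus at most
$$\binom rjA^jB^{j-1}\le\binom rj(\sigma^2/4)^{j-1}A .$$
With absolute values inside the expectation, the same bound holds with $2^r$ in place of $\binom rj$. For $t<\mu$ and the event $\{M<t\}$, the roles of $A$ and $B$ are exchanged. Finally,
$$\int_\mu^\infty A\,dt+\int_{-\infty}^\mu B\,dt=\tfrac12\operatorname{Var}(P).$$
These bounds give the uniform bound on $E|h|$ and justify Fubini's theorem in (12). The bias is at most
$$\frac1{r!}\binom rj\Big(\frac{\sigma^2}4\Big)^{j-1}\frac{\sigma^2}2\,\sup|\phi^{(2j)}|,$$
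which is the stated expression. □

## References

Allman, E. S., Matias, C., Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, *37*, 3099–3132.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics*, *20*, 105–134.

Blischke, W. R. (1964). Estimating the parameters of mixtures of binomial distributions. *Journal of the American Statistical Association*, *59*, 510–528.

Boas, R. P. (1954). *Entire functions*. New York: Academic Press.

Bonhomme, S., Jochmans, K., Robin, J.-M. (2016). Non-parametric estimation of finite mixtures from repeated measurements. *Journal of the Royal Statistical Society, Series B*, *78*, 211–229.

Bonhomme, S., Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica*, *83*, 1147–1184.

de Boor, C., Fix, G. J. (1973). Spline approximation by quasiinterpolants. *Journal of Approximation Theory*, *8*, 19–45.

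Koltchinskii, V., Li, M. (2023). *Functional estimation in high-dimensional and infinite-dimensional models*. arXiv preprint.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *The Annals of Statistics*, *17*, 722–740.

Neyman, J., Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, *16*, 1–32.

Nishi, M., Okui, R. (2026). *Inference methods for unit-specific coefficients in panel data models with latent group structure*. arXiv:2606.22035.

Nong, Q. V., Ng, C. T. (2021). Clustering of subsample means based on pairwise L1 regularized empirical likelihood. *Annals of the Institute of Statistical Mathematics*, *73*, 135–174.

Rabani, Y., Schulman, L. J., Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. In *Innovations in Theoretical Computer Science* (pp. 207–224).

Teicher, H. (1963). Identifiability of finite mixtures. *The Annals of Mathematical Statistics*, *34*, 1265–1269.

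Tian, K., Kong, W., Valiant, G. (2017). Learning populations of parameters. In *Advances in Neural Information Processing Systems* (Vol. 30).

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Vandermeulen, R. A., Saitenmacher, R. (2022). *Generalized identifiability bounds for mixture models with grouped samples*. arXiv:2207.11164.

Vandermeulen, R. A., Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *The Annals of Statistics*, *47*, 2704–2733.
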